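# Short Proofs for Multi-Agent Decision Making: From Likelihood Ratios to Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Foster, Foster, Golowich and Rakhlin (2023) bounded the minimax risk of learning an equilibrium, from above and below, by the Decision-Estimation Coefficient (DEC). We give a short, self-contained proof of their theorem, with slightly stronger conclusions.

- The lower bound follows by truncating a square-root likelihood ratio and expanding a square. No chain rule for Hellinger distance is needed.
- The upper bound uses a single Bayes mixture and a single confidence set.

We also reprove their two companion results. Hidden rewards embed into zero-sum games through a one-line payoff function. Pairwise divergences fail to determine the minimax risk because of a symmetry that handles all $f$-divergences at once.

## 1 Introduction

A basic question in multi-agent learning is how many rounds of interaction are needed to find an equilibrium of an unknown game. For one agent, the Decision-Estimation Coefficient gives a general answer (Foster et al., 2021; Foster, Golowich and Han, 2023). Foster, Foster, Golowich and Rakhlin (2023), henceforth FFGR, extended this theory to several agents and to rewards that the learner never sees.

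Their main theorem (Theorem 1.1, formally Corollaries 3.1 and 3.2) imports much of its proof. The upper bound comes from the analysis of the E2D⁺ algorithm, and the lower bound from a chain rule for Hellinger distance. We prove both bounds directly.

**Contributions.**

- **Minimax bounds.** We prove the formal version of the main theorem, including its high-probability and hidden-reward forms. The tools are Markov's inequality and the triangle inequality in $L^2$.
- **Equivalence and separation.** We give short proofs of FFGR's Theorems 1.2 and 1.3, which explain the gap between the two bounds. These proofs are independent of the first item.

### 1.1 Interactive decision making

A *model* $M$ is a probability kernel from a decision space $\Pi$ to an observation space $\mathcal O$. An *instance* is a known class $\mathcal M$ of models, with a known loss $g^M:\Pi\to[0,R]$ for each $M\in\mathcal M$. Each loss has minimum zero.

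The true model $M^\star\in\mathcal M$ is unknown. In round $t=1,\dots,T$, the learner chooses a distribution $q_t$ based on the past, draws $\pi_t\sim q_t$, and observes $o_t\sim M^\star(\pi_t)$. It then chooses a distribution $p$ and outputs $\hat\pi\sim p$. Define

$$
\mathbf{Risk}(T)=\mathbb E_{\hat\pi\sim p}\,g^{M^\star}(\hat\pi),\qquad 
\mathfrak M(\mathcal M,T)=\inf_{\text{algorithms}}\ \sup_{M^\star\in\mathcal M}\mathbb E^{M^\star}[\mathbf{Risk}(T)].
$$

This covers both of FFGR's frameworks.

**Hidden rewards (HR-DMSO).** Each model has a value function $f^M$, and $g^M=\max f^M-f^M$.

**Multiple agents (MA-DMSO).** The observation includes the rewards of $K$ agents, whose means are $f_k^M(\pi)$. A deviation $\pi_k'$ by agent $k$ changes the joint decision to $U_k(\pi_k',\pi)$. The loss is

$$
h^M(\pi)=\sum_{k=1}^K\Big(\sup_{\pi_k'}f^M_k\big(U_k(\pi_k',\pi)\big)-f_k^M(\pi)\Big).
$$

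FFGR assume that each summand is nonnegative and that $h^M$ has a zero. For rewards in $[0,1]$ we may take $R=K$. In a *Nash equilibrium instance*, $\Pi$ is a product and each agent may change its own coordinate.

### 1.2 Overview of results

**The Decision-Estimation Coefficient.** Let $D_{\mathsf H}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. For $q\in\Delta(\Pi)$, put

$$
d_q(M,M')^2=\mathbb E_{\pi\sim q}D_{\mathsf H}^2\big(M(\pi),M'(\pi)\big),\qquad 
B_q(\bar M,\varepsilon)=\{M\in\mathcal M:d_q(M,\bar M)\le\varepsilon\}.
$$

Since $d_q$ is an $L^2$ distance between root densities, it obeys the triangle inequality. For $\mathcal S\subseteq\mathcal M$, the best risk that can be guaranteed from knowing only that $M^\star\in\mathcal S$ is

$$
\operatorname{val}(\mathcal S)=\inf_{p\in\Delta(\Pi)}\sup_{M\in\mathcal S}\mathbb E_{\pi\sim p}\,g^M(\pi),\qquad \operatorname{val}(\varnothing)=0.
$$

In this notation, the constrained DEC used by FFGR is

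$$
\mathsf{dec}_\varepsilon(\mathcal M)=\sup_{\bar M\in\operatorname{co}(\mathcal M)}\ \inf_{q\in\Delta(\Pi)}\operatorname{val}\big(B_q(\bar M,\varepsilon)\big).
\tag{1}
$$

It is nondecreasing in $\varepsilon$.

**Theorem 1.1 (Informal version of Theorems 2.1 and 2.2).** *For every $\varepsilon>0$,*

$$
\Big(\sqrt{\mathsf{dec}_\varepsilon(\mathcal M)}-\varepsilon\sqrt{RT}\Big)_+^2\ \le\ \mathfrak M(\mathcal M,T)\ \le\ \mathsf{dec}_{\bar\varepsilon}(\mathcal M)+R\delta,
$$

*where $\bar\varepsilon$ is of order $\sqrt{\log|\mathcal M|/T}$, up to factors logarithmic in $1/\delta$.*

**Earlier proofs of the lower bound.** FFGR bound the Hellinger distance between the laws of two complete transcripts, and then convert this distance into a comparison of risks. The two steps are Lemmas A.13 and A.11 of Foster et al. (2021).

The best alternative we know replaces the first step by the constant-factor chain rule of Jayram (2009). Its proof interpolates between the two laws along a hypercube and uses a cut-and-paste property; see Foster et al. (2024, Lemma D.2), and Zhuo and Nagarajan (2026) for a recent use. That route already removes a logarithm from FFGR's bound.

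We keep FFGR's choice of hard model and replace both steps by the one-step recursion of Lemma A.2. This is possible because risks need only be compared in one direction. Controlling likelihood ratios by Hellinger processes is classical (Jacod and Shiryaev, 2003, Chapter V). On the logarithmic scale, our truncation is the CUSUM recursion of Page (1954).

**Earlier proofs of the upper bound.** FFGR invoke Theorem 3.1 of Foster, Golowich and Han (2023). That algorithm explores using the DEC at an online estimate, and samples several past rounds. For each sampled round it restarts the estimator and averages the new predictions. It then selects a round by comparing old and new estimates. Chen and Rakhlin (2025, Appendix G) follow this two-phase design for private learning.

Our proof is a streamlining of that argument. We keep its exploration rule and its sampling of past rounds, and we remove the restarts, the averaging and the selection test. The confidence set that replaces them is of the online-to-confidence-set type (Abbasi-Yadkori et al., 2012), also used for regret bounds by Foster et al. (2021). Lemma A.1 is standard (Yang and Barron, 1999; Zhang, 2006; Foster et al., 2021), and we include its proof.

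### 1.3 Preliminaries

Logarithms are natural. We assume, as usual, that the finitely many models compared in any one argument have jointly measurable densities $m(o\mid\pi)$ with respect to a common kernel. We use the identity

$$
\mathbb E_{o\sim M(\pi)}\sqrt{\frac{m'(o\mid\pi)}{m(o\mid\pi)}}=1-\tfrac12D_{\mathsf H}^2\big(M(\pi),M'(\pi)\big),
\tag{2}
$$

which does not require absolute continuity.

For high-probability statements we follow the custom of treating the infimum over $p$ as attained. If it is not, a near-minimizer adds an arbitrarily small amount to the risk. Bounds on $\mathfrak M$ are unaffected.

### 1.4 Organization

Section 2 states the minimax bounds and derives FFGR's main theorem from them. Section 3 states the companion results. Appendices A and B contain the complete proof of the bounds, and Appendix C proves the companion results. We do not revisit Sections 4 and 5 of FFGR.

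## 2 Bounds on the minimax risk

### 2.1 HR-DMSO: Upper and lower bounds

**Theorem 2.1 (Upper bound).** *Let $\mathcal M$ be finite and $\delta\in(0,1/10)$. Let $L$ be a positive integer with $L^L\ge2/\delta$, and set*

$$
\bar\varepsilon=9\sqrt{\frac{L\log(|\mathcal M|/\delta)}{T}}.
$$

*There is an algorithm with $\mathbf{Risk}(T)\le\mathsf{dec}_{\bar\varepsilon}(\mathcal M)$ with probability at least $1-\delta$, for every $M^\star\in\mathcal M$. In particular, $\mathfrak M(\mathcal M,T)\le\mathsf{dec}_{\bar\varepsilon}(\mathcal M)+R\delta$.*

The algorithm maintains the Bayes mixture under the uniform prior:

$$
\hat M_t=\sum_{M\in\mathcal M}w_t(M)\,M,\qquad w_t(M)\propto\prod_{s<t}m^M(o_s\mid\pi_s).
\tag{3}
$$

**Algorithm 1.** Let $n=\lfloor T/2\rfloor$ and $\beta=\log(4|\mathcal M|/\delta^2)$.

1. For $t\le n$, play a distribution $q_t$ with $\operatorname{val}\big(B_{q_t}(\hat M_t,\bar\varepsilon)\big)\le\mathsf{dec}_{\bar\varepsilon}(\mathcal M)$.
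2. Draw $\tau_1,\dots,\tau_L$ independently and uniformly from $[n]$. For all $t>n$, play $q_t=\bar q:=\frac1L\sum_{\ell}q_{\tau_\ell}$.
3. Output a distribution $p$ attaining $\operatorname{val}(\mathcal C)$, where
$$
\mathcal C=\Big\{M\in\mathcal M:\ \sum_{t=1}^T d_{q_t}(M,\hat M_t)^2\le\beta\Big\}.
$$
If $\mathcal C$ is empty, output any $p$.

With high probability, $\mathcal C$ contains $M^\star$ and lies inside one of the balls from Step 1. The algorithm does not need to find out which ball this is.

**Theorem 2.2 (Lower bound).** *For every instance, finite or infinite, and all $T\ge1$ and $\varepsilon>0$,*

$$
\sqrt{\mathfrak M(\mathcal M,T)}\ \ge\ \sqrt{\mathsf{dec}_\varepsilon(\mathcal M)}-\varepsilon\sqrt{RT}.
$$

### 2.2 Implications for MA-DMSO

FFGR state their lower bound using $C(T)=\log\min\{T,\Lambda\}$, where $\Lambda\in[e,\infty]$ bounds the density ratios in $\mathcal M$. Since $C(1)=0$, their lower-bound scale is defined only for $T\ge2$.

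**Corollary 2.3 (The main theorem of FFGR).** *Consider a $K$-agent instance with rewards in $[0,1]$.*

1. *If $\mathcal M$ is finite, $\delta\in(0,1/10)$, and $\varepsilon=16\sqrt{\lceil\log(2/\delta)\rceil\log(|\mathcal M|/\delta)/T}$, then $\mathfrak M(\mathcal M,T)\le\mathsf{dec}_\varepsilon(\mathcal M)+K\delta$.*
2. *If $T\ge2$ and $\varepsilon^2C(T)KT\le\frac18\mathsf{dec}_\varepsilon(\mathcal M)$, then $\mathfrak M(\mathcal M,T)\ge\frac14\mathsf{dec}_\varepsilon(\mathcal M)$.*

*The same statements hold for hidden rewards, with $R$ in place of $K$.*

**Proof.** For the first claim, take $L=\lceil\log(2/\delta)\rceil\ge3$, so that $L^L\ge e^L\ge2/\delta$. Apply Theorem 2.1 and monotonicity of the DEC. For the second, $C(T)\ge\log2>1/2$ gives $\varepsilon\sqrt{KT}\le\frac12\sqrt{\mathsf{dec}_\varepsilon(\mathcal M)}$. Apply Theorem 2.2. ∎

Together with the high-probability part of Theorem 2.1, this gives FFGR's Theorems 3.1 and 3.2 and Corollaries 3.1 and 3.2. Their lower-bound constant is $1/6$.

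## 3 Equivalence of the frameworks and impossibility of pairwise characterizations

### 3.1 Reducing HR-DMSO to MA-DMSO

A multi-agent instance is a hidden-reward instance with loss $h^M$. The converse holds up to a small error.

**Theorem 3.1.** *Let $\mathcal M$ have losses in $[0,1]$, and let $V\in\mathbb N$. There is a two-player zero-sum Nash equilibrium instance $\mathcal G$, with rewards in $\{-1,1\}$ and models indexed by $\mathcal M\times[V]$, such that for all $T$ and $\varepsilon$,*

$$
\mathfrak M(\mathcal G,T)\le\mathfrak M(\mathcal M,T)\le\mathfrak M(\mathcal G,T)+\frac TV,
$$

$$
\mathsf{dec}_\varepsilon(\mathcal G)\le\mathsf{dec}_\varepsilon(\mathcal M)\le\mathsf{dec}_{\varepsilon+2/\sqrt V}(\mathcal G).
$$

This sharpens FFGR's Theorem 2.2, whose error in the risk is $O((T\log T/V)^{1/4})$. The idea of hiding the loss behind a secret action $v$ of the second player is theirs. We use the mean payoff $g^M(x)\mathbb 1\{y=v\}$, for which the equilibrium loss is exactly $g^M(x)$. This removes their extra observation action, their penalties for wrong guesses, and the error terms these create.

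### 3.2 Ruling out pairwise characterizations

**Theorem 3.2.** *For all integers $N,T\ge2$, there are two-player zero-sum Nash equilibrium instances $\mathcal G_1,\mathcal G_2$ on the same spaces, each with $N^3T$ models, and a bijection between their models with the following properties.*

1. *Corresponding models have the same mean rewards.*
2. *At every decision, corresponding pairs of models have the same $f$-divergence, for every $f$.*
3. *The minimax risks satisfy*
$$
\mathfrak M(\mathcal G_1,S)\le\frac1T\quad\text{for }S\ge T,\qquad 
\mathfrak M(\mathcal G_2,S)\ge\frac1{4N}\quad\text{for }S\le\frac{NT}{16\log T}.
$$

**Understanding the separation.** For a target risk $\alpha\le1/10$, take $T=\lceil1/\alpha\rceil$ and $N=\lfloor1/(5\alpha)\rfloor$. The first instance needs $O(1/\alpha)$ rounds, and the second needs $\Omega(\alpha^{-2}/\log(1/\alpha))$. This is FFGR's Theorem 1.2.

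Its formal version, Theorem 3.4, has parameters $C\ge1$ and $\epsilon>0$, and concerns the range

$$
T\le S\le \frac{T^{3/2-2\epsilon}}{C_\phi\, C^{1/2+\epsilon}\log T}.
$$

Take $C_\phi=16$ and $N=\lceil\sqrt{T/C}\,\rceil$. If the range is nonempty, then $2\le N\le2\sqrt{T/C}$. On that range we obtain an upper bound of $1/T$ and a lower bound of $\frac18\sqrt{C/T}$, which imply theirs. Their growth assumption on the divergence is not needed.

We use FFGR's two-parameter family of distributions. They tune the parameters to match one given divergence, and prove hardness by controlling how often a symbol repeats. We exchange the two parameters instead. This preserves the law of every pairwise likelihood ratio, so corresponding pairs are equivalent experiments in the sense of Blackwell (1951). In the resulting hard instance, the learner usually sees only blank symbols.

## A Technical tools

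**Lemma A.1 (Bayes mixture).** *For any adaptive choice of $q_1,\dots,q_T$, with probability at least $1-\delta/2$ the mixtures (3) satisfy*

$$
\sum_{t=1}^Td_{q_t}(M^\star,\hat M_t)^2\le\log(4|\mathcal M|/\delta^2).
$$

**Proof.** Put $e_t=d_{q_t}(M^\star,\hat M_t)$ and $X_t=\sqrt{\hat m_t(o_t\mid\pi_t)/m^\star(o_t\mid\pi_t)}$. Condition on everything that precedes the draw of $\pi_t$. By (2), the mean of $X_t$ is $1-e_t^2/2\le\exp(-e_t^2/2)$. Hence $Z=\prod_tX_t\exp(e_t^2/2)$ has mean at most one.

The predictive densities telescope:

$$
\prod_t\hat m_t(o_t\mid\pi_t)=\frac1{|\mathcal M|}\sum_{M}\prod_tm^M(o_t\mid\pi_t)\ \ge\ \frac1{|\mathcal M|}\prod_tm^\star(o_t\mid\pi_t).
$$

Thus $Z\ge|\mathcal M|^{-1/2}\exp(\frac12\sum_te_t^2)$. If the claimed bound fails, then $Z>2/\delta$. By Markov's inequality, this has probability at most $\delta/2$. ∎

**Lemma A.2 (Change of measure).** *Fix an algorithm and two models $M,\bar M$. Let $G\in[0,R]$ be a function of the transcript and the output, and put $H_t=D^2_{\mathsf H}(M(\pi_t),\bar M(\pi_t))$. Then*

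$$
\sqrt{\mathbb E^{\bar M}G}\ \le\ \sqrt{\mathbb E^{M}G}+\sqrt{R\,\mathbb E^{\bar M}\sum\nolimits_{t=1}^TH_t}.
$$

**Proof.** Work under $\bar M$, and define

$$
X_t=\sqrt{\frac{m(o_t\mid\pi_t)}{\bar m(o_t\mid\pi_t)}},\qquad Y_0=1,\qquad Y_t=\min\{1,\ Y_{t-1}X_t\}.
$$

Let $\mathbb E_t$ condition on the past and on $\pi_t$. Then $\mathbb E_tX_t^2\le1$, and (2) gives $\mathbb E_tX_t=1-H_t/2$. Truncation only moves a number closer to one, so

$$
\begin{aligned}
\mathbb E_t(1-Y_t)^2&\le\mathbb E_t(1-Y_{t-1}X_t)^2\\
&\le1-2Y_{t-1}(1-H_t/2)+Y_{t-1}^2\\
&=(1-Y_{t-1})^2+Y_{t-1}H_t .
\end{aligned}
$$

Since $Y_{t-1}\le1$, summing gives $\mathbb E^{\bar M}(1-Y_T)^2\le\mathbb E^{\bar M}\sum_tH_t$.

The algorithm's kernels are the same under both models. Therefore $\prod_tX_t^2$ is the density of the absolutely continuous part of $\mathbb P^M$ with respect to $\mathbb P^{\bar M}$. As $Y_T\le\prod_tX_t$, we get $\mathbb E^{\bar M}[Y_T^2G]\le\mathbb E^MG$.

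The lemma follows from the triangle inequality in $L^2(\mathbb P^{\bar M})$, applied to $\sqrt G=Y_T\sqrt G+(1-Y_T)\sqrt G$. ∎

## B Proofs for Section 2

### B.1 Proof of Theorem 2.1

If $T=1$, then $\bar\varepsilon^2>2$, every ball equals $\mathcal M$, and we output a distribution attaining $\operatorname{val}(\mathcal M)$. Otherwise run Algorithm 1. Put

$$
e_t=d_{q_t}(M^\star,\hat M_t),\qquad r=\sqrt{L\beta/n}.
$$

Since $n\ge T/3$ and $\beta\le3\log(|\mathcal M|/\delta)$, we have $3r\le\bar\varepsilon$.

Condition on the first $n$ rounds. If $\sum_{t\le n}e_t^2\le\beta$, then at most $n/L$ of these rounds have $e_t>r$. The chance that all $L$ sampled rounds do is at most $L^{-L}\le\delta/2$. Together with Lemma A.1, this shows that with probability at least $1-\delta$,

$$
M^\star\in\mathcal C\qquad\text{and}\qquad e_\tau\le r\ \text{ for some }\tau\in\{\tau_1,\dots,\tau_L\}.
$$

On this event, take any $M\in\mathcal C$. The distribution $\bar q$ is played at least $n$ times, so

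$$
n\,d_{\bar q}(M,M^\star)^2\le\sum_{t>n}\Big(2d_{\bar q}(M,\hat M_t)^2+2d_{\bar q}(M^\star,\hat M_t)^2\Big)\le4\beta .
$$

Because $q_\tau\le L\bar q$, this gives $d_{q_\tau}(M,M^\star)\le2r$, and hence $d_{q_\tau}(M,\hat M_\tau)\le3r\le\bar\varepsilon$. Thus $M^\star\in\mathcal C\subseteq B_{q_\tau}(\hat M_\tau,\bar\varepsilon)$, and

$$
\mathbf{Risk}(T)\le\operatorname{val}(\mathcal C)\le\operatorname{val}\big(B_{q_\tau}(\hat M_\tau,\bar\varepsilon)\big)\le\mathsf{dec}_{\bar\varepsilon}(\mathcal M).
$$

Off this event the risk is at most $R$, which gives the bound in expectation. ∎

**Remark B.1 (Step 1 is well defined).** The class $\mathcal M$ has finitely many subsets, so the infimum over $q$ in (1) is attained. A valid choice of $q$ remains valid for nearby mixture weights, because models outside the ball stay outside. By compactness of the simplex, a finite list of distributions $q$ suffices. Taking the first valid one is a measurable rule.

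### B.2 Proof of Theorem 2.2

Fix an algorithm with worst-case expected risk $\rho$, and fix $\bar M\in\operatorname{co}(\mathcal M)$. Run the algorithm under $\bar M$. Let $p$ be the law of $\hat\pi$, and let $q$ be the average of the laws of $\pi_1,\dots,\pi_T$.

For $M\in B_q(\bar M,\varepsilon)$ we have $\mathbb E^{\bar M}\sum_tH_t=T\,d_q(M,\bar M)^2\le T\varepsilon^2$. Lemma A.2 with $G=g^M(\hat\pi)$ therefore gives

$$
\sqrt{\mathbb E_{\pi\sim p}\,g^M(\pi)}\le\sqrt\rho+\varepsilon\sqrt{RT}.
$$

Hence $\operatorname{val}(B_q(\bar M,\varepsilon))\le(\sqrt\rho+\varepsilon\sqrt{RT})^2$, which also holds if the ball is empty. Since $\bar M$ was arbitrary, $\mathsf{dec}_\varepsilon(\mathcal M)$ obeys the same bound. Take the infimum over algorithms. ∎

## C Proofs for Section 3

### C.1 Proof of Theorem 3.1

**The game.** Player 1 chooses $x\in\Pi$ and player 2 chooses $y\in[V]$. In model $(M,v)$, they observe $o\sim M(x)$. Independently, player 2 receives a reward in $\{-1,1\}$ with mean

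$$
F(x,y)=g^M(x)\,\mathbb 1\{y=v\},
$$

and player 1 receives its negative. Since $\min g^M=0$, the equilibrium loss is

$$
h^{(M,v)}(x,y)=\max_{y'}F(x,y')-\min_{x'}F(x',y)=g^M(x).
\tag{4}
$$

In particular, equilibria exist.

**Minimax risk.** An algorithm for $\mathcal M$ can be run in the game by fixing $y=1$ and ignoring rewards. By (4), its risk is unchanged.

Conversely, run an algorithm for the game against $M$, supply fair signs as its rewards, and output its first coordinate. This simulation does not depend on $v$ and plays at most $T$ values of $y$. So some $v$ is played with probability at most $T/V$. The simulation can be coupled to agree with a true run in $(M,v)$ until $v$ is played. By (4), the two expected risks differ by at most $T/V$.

**The DEC.** By (4), a set of game models has the same value of $\operatorname{val}$ as its projection to $\mathcal M$. It therefore suffices to compare balls.

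Let $\tilde M\in\operatorname{co}(\mathcal G)$, and obtain $\bar M\in\operatorname{co}(\mathcal M)$ by discarding its rewards. Given $q$, let $\tilde q$ draw $x\sim q$ and set $y=1$. Discarding rewards cannot increase Hellinger distance, so

$$
B_{\tilde q}(\tilde M,\varepsilon)\subseteq B_q(\bar M,\varepsilon)\times[V].
$$

This proves $\mathsf{dec}_\varepsilon(\mathcal G)\le\mathsf{dec}_\varepsilon(\mathcal M)$.

For the other inequality, let $\bar M=\mathbb E_{M\sim\nu}M$. Let $\tilde M$ be the mixture of the models $(M,v)$ under $\nu\times\operatorname{Unif}[V]$. Write $M^0$ for the game model with observations from $M$ and fair signs as rewards.

At $(x,y)$, the total variation distance between $(M,v)$ and $M^0$ is at most $\frac12\mathbb 1\{y=v\}$. Averaging, the total variation distance between $\tilde M$ and $\bar M^0$ is at most $1/(2V)$.

Given any $\tilde q$, let $q$ be its first marginal, and choose $v$ with $\tilde q(y=v)\le1/V$. Using $D_{\mathsf H}^2\le2D_{\mathsf{TV}}$ and the triangle inequality through $M^0$ and $\bar M^0$, we get

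$$
d_{\tilde q}\big((M,v),\tilde M\big)\le V^{-1/2}+d_q(M,\bar M)+V^{-1/2}.
$$

Thus $B_q(\bar M,\varepsilon)\times\{v\}\subseteq B_{\tilde q}(\tilde M,\varepsilon+2/\sqrt V)$, which proves the claim. ∎

### C.2 Proof of Theorem 3.2

**The instances.** Set $a=2\log T/(NT)$ and $b=a/(NT)$. Define two hidden-reward instances with decision space $[N]$, models $i\in[N]$, and losses $g^i(x)=\frac12\mathbb 1\{x=i\}$. Whatever the decision, model $i$ emits a symbol from $[N]\cup\{\perp\}$ with the following probabilities.

| | symbol $i$ | each other symbol in $[N]$ | $\perp$ |
|---|---|---|---|
| $\mathcal M_1$ | $b$ | $a$ | the remainder |
| $\mathcal M_2$ | $a$ | $b$ | the remainder |

All entries are positive, since $b\le a$ and $Na\le2/e$. Let $\mathcal G_1,\mathcal G_2$ be the games built from these instances in Appendix C.1, with $V=N^2T$. Match the models with the same index $(i,v)$. Matched models have identical reward laws, which proves the first claim.

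**Divergences.** Let $i\ne j$. In either instance, when the symbol is drawn from model $j$, the likelihood ratio of $i$ to $j$ equals

$$
\frac ba\ \text{ with probability }a,\qquad \frac ab\ \text{ with probability }b,\qquad 1\ \text{ otherwise}.
$$

For $i=j$ it equals one. In the games, this ratio is multiplied by the independent likelihood ratio of the rewards. That factor has the same law in both games, and it is positive and finite because $0\le F\le1/2$. An $f$-divergence is the expectation of $f$ at the likelihood ratio, so the second claim follows.

**The easy instance.** In $\mathcal M_1$, output the first symbol other than $\perp$ seen in $T$ rounds, or any decision if there is none. Since $(N-1)a\ge(\log T)/T$, the probability of outputting $i$ in model $i$ is at most

$$
\big(1-(N-1)a\big)^T+\frac ba\le\frac2T .
$$

The expected risk is thus at most $1/T$. Theorem 3.1 transfers this bound to $\mathcal G_1$.

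**The hard instance.** In $\mathcal M_2$, a symbol other than $\perp$ has probability $a+(N-1)b\le2a$. For $S\le1/(8a)=NT/(16\log T)$, all $S$ observations equal $\perp$ with probability at least $3/4$.

Conditionally on this event, the output has the same law in every model, and this law gives some $i$ mass at least $1/N$. The expected risk in model $i$ is therefore at least $3/(8N)$. By Theorem 3.1,

$$
\mathfrak M(\mathcal G_2,S)\ge\frac3{8N}-\frac SV\ge\frac3{8N}-\frac1{16N\log T}\ge\frac1{4N}.
$$

This proves the third claim. ∎
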